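# Nearly Safe State Abstraction in Programmable Reinforcement Learning: Error Exponential in Depth, and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-part value decomposition of Andre and Russell lets each subroutine of a partial program learn from the estimates of its callers and callees. We ask what this does to the error of an abstraction that is only nearly safe. We study on-policy evaluation of a fixed policy in a finite, nonrecursive program of depth $d$, with discount $\beta$ and horizon $H=1/(1-\beta)$.

When each component of each subroutine has its own linear features, the learner converges. For integer $H\ge10$, the worst-case ratio of its error to the best approximation error lies between $(H/20)^d$ and $(4H)^d$. The lower bound holds for a state abstraction that merely ignores counters. When subroutines share a parameter, the learner can diverge on a two-state program if $\beta>5/6$. Given certain expected durations, a reweighting of the same updates converges for all linear features, with ratio at most $3dH$. State abstractions that preserve these durations have polynomial error without reweighting.

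## 1 Introduction

An abstraction rarely discards only what is irrelevant. A courier estimating the cost of a round may ignore how many parcels are left in the van, knowing that this changes the answer by a few cents. One would expect the estimate to be off by a few cents, or at worst by a few cents per stop. For flat Markov decision processes (MDPs) this expectation is correct. Aggregating states whose values differ by $\varepsilon$ costs $O(\varepsilon H)$ [9], and on-policy temporal-difference (TD) learning with linear features converges to within a factor $H$ of the best approximation [10].

Hierarchical methods approximate parts of the value function separately. Dietterich's MAXQ [5] uses two parts. Andre and Russell [2], working with programmable hierarchical abstract machines (PHAMs), add a third part for the reward earned after the current subroutine exits. Their PHAM-SA algorithm passes estimates in both directions: a caller learns from its callee's estimate of a call, and a callee learns from its caller's estimate of what follows. They analyze exactly safe abstractions and propose approximating each part as future work. Marthi, Russell and Andre [7] later replace the third part by exit distributions, again under exact structural conditions. We know of no error bound for the three-part learner when its parts are approximate.

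This paper asks how much error the round trip up and down the call stack creates. It can multiply the error by order $H$ at every level, even with on-policy data. Known exponential or unbounded error factors for linear value estimation rely on off-policy data [1, 11]. Known on-policy divergence relies on further ingredients, such as nonlinear approximation [10] or state-dependent trace parameters [6]. Here the cause is the decomposition itself, whose targets add several estimates together.

Section 2 fixes the model. Section 3 proves the upper bound. Section 4 gives the lower bound, an exponential sample bound for an abstraction with no approximation error, and the divergence example. Section 5 gives two remedies. All results concern evaluation of a fixed policy.

## 2 Background

Fix a PHAM program, an MDP with bounded rewards, and a deterministic policy for the choice points. A *choice state* $\omega$ consists of the environment state and the machine state, including the stack. It is of one of two kinds:

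- A *primitive* state takes one time step and earns mean reward $r(\omega)$.
- A *call* passes control at once to the first choice state $i(\omega)$ of a subroutine.

As in [2], every call is followed by another choice point in the caller, and choice points may have a single option. The root never returns.

The *level* of a subroutine is the number of subroutines in the longest chain of calls that starts with it. There is no recursion, and the root has level $d$. Thus at most $d$ visits to choice states share one time step.

We assume that the successive choice states, at all levels including the root, form a finite irreducible Markov chain. Let $\mu$ be its stationary distribution, and write $\|f\|^2=\sum_\omega\mu(\omega)f(\omega)^2$. Measures are row vectors. Squares, quotients and inequalities of vectors are entrywise.

Four matrices describe the control flow.

- $P_0(\omega,\omega')$ is the probability that $\omega'$ is the next choice state in the same invocation.
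- $P(\omega,\omega')$ is the expectation of $\beta^N$ on that event, where $N\ge1$ is the duration of the action at $\omega$.
- $X(\omega,\omega')$ is $\beta$ times the probability that the invocation returns after $\omega$ and its caller resumes at $\omega'$.
- $D(\omega,\omega')$ is $1$ if $\omega$ is a call and $\omega'=i(\omega)$, and is $0$ otherwise.

With $r=0$ on calls, the decomposition $Q=Q_r+Q_c+Q_e$ of [2] satisfies

$$Q_r=r+D(Q_r+Q_c),\qquad Q_c=P(Q_r+Q_c),\qquad Q_e=PQ_e+XQ .$$

Each visit either opens an invocation or continues it from exactly one earlier visit. Taking long-run frequencies gives

$$\mu=\mu P_0+\mu D. \tag{1}$$

**Lemma 1.** *For all $f$ and $g$,*
$$\|Pf\|^2\le\beta^2(\|f\|^2-\|Df\|^2),\qquad \|Pf+Xg\|^2\le\beta^2(\|f\|^2+\|g\|^2).$$

*Proof.* We have $P\le\beta P_0$, and $P_0+X/\beta$ is stochastic. Jensen's inequality gives $(Pf+Xg)^2\le\beta^2\big(P_0f^2+(X/\beta)g^2\big)$. Integrate against $\mu$. Use (1), together with $\mu X/\beta\le\mu$, which holds because $X/\beta$ is part of the chain's transition matrix. For the first claim take $g=0$ and note that $\mu Df^2=\|Df\|^2$. ∎

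## 3 Approximating the Decomposition

The learner estimates three kinds of *entries*: $(r,\omega)$ for primitive $\omega$, $(c,\omega)$ for every $\omega$, and $(e,\omega)$ for $\omega$ outside the root. A vector of estimates is $x=(x_r,x_c,x_e)$, with each part extended by zero to all states. We set $\|x\|^2=\|x_r\|^2+\|x_c\|^2+\|x_e\|^2$.

As in PHAM-SA, the value of a call is computed recursively. Put $J=(1-D)^{-1}=\sum_{l<d}D^l$ and

$$Ux=J(x_r+x_c),\qquad Sx=Ux+x_e,\qquad Mx=(0,\;PUx,\;Px_e+XSx).$$

Thus $Ux$ estimates $Q_r+Q_c$, and $Sx$ estimates $Q$. The true entries $x^*=(r,Q_c,Q_e)$ satisfy $x^*=\mathbf r+Mx^*$, where $\mathbf r=(r,0,0)$.

Let $x=\Phi\theta$, where the columns of $\Phi$ are linearly independent *features*. Suppose the action at $\omega$ finishes after $N$ steps and the next choice state is $\omega'$. The learner uses these targets:

| Entry | $\omega'$ in the same invocation | $\omega'$ in the caller |
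|---|---|---|
| $(r,\omega)$ | observed reward | observed reward |
| $(c,\omega)$ | $\beta^N(Ux)(\omega')$ | $0$ |
| $(e,\omega)$ | $\beta^N x_e(\omega')$ | $\beta(Sx)(\omega')$ |

The update for entry $z$ is $(\text{target}-x(z))\,\Phi(z)$, where $\Phi(z)$ is its feature vector. With indicator features these are the PHAM-SA updates for a fixed policy, with the return target taken from the equation for $Q_e$.

We accumulate updates between successive visits to one fixed root state. They are then applied with step sizes satisfying $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. This gives an iteration $\theta\leftarrow\theta+\alpha_k(b_k-A_k\theta)$ with i.i.d. square-integrable pairs $(A_k,b_k)$. Such an iteration converges almost surely to $(\mathbb EA_k)^{-1}\mathbb Eb_k$ if every eigenvalue of $\mathbb EA_k$ has positive real part [3].

Here $\mathbb EA_k$ is a positive multiple of $A=\Phi^\top\mathrm{diag}(\mu)(1-M)\Phi$. The limit satisfies $\hat x=\Pi(\mathbf r+M\hat x)$, where $\Pi$ is the orthogonal projection onto the features. Write $\hat Q=S\hat x$, $\xi=\hat x-x^*$ and $\delta=\Pi x^*-x^*$. Then

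$$\xi=\Pi M\xi+\delta. \tag{2}$$

The *best approximation error* is $\eta=\min_\theta\|\Phi\theta-x^*\|=\|\delta\|$.

**Definition 1 (Modular features).** Features are *modular* if each is supported on one component of one subroutine.

**Definition 2 (ε-safe abstraction).** A *state abstraction* is a modular set of features that are the indicators of a partition of the entries. It is *$\varepsilon$-safe* if, on each class, $x^*$ is within $\varepsilon$ of a constant. In that case $\eta\le\sqrt3\,\varepsilon$.

**Theorem 1.** *With modular features the learner converges almost surely, and*
$$\|\hat Q-Q\|\le(4H)^d\,\eta.$$

*Proof.* Order the features as follows: rewards, then $Q_c$ by increasing level, then $Q_e$ by decreasing level. The matrix $A$ is block triangular. Each diagonal block is a Gram matrix or represents the form $\langle f,(1-P)f\rangle\ge(1-\beta)\|f\|^2$. This proves convergence.

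Let $w=U\xi$ and $v=\xi_e$, so that $\hat Q-Q=w+v$. A subscript $j$ denotes restriction to level $j$. By modularity, $\Pi$ acts separately on each component and level.

*Going up.* Equation (2) and $w=\xi_r+\xi_c+Dw$ give
$$w=\Pi Pw+u,\qquad u=Dw+\delta_r+\delta_c .$$
Put $y_j=\|D(w_j)\|$. By Lemma 1,
$$\|w_j\|\le\beta\sqrt{\|w_j\|^2-y_j^2}+\|u_j\|.$$
By Cauchy–Schwarz,
$$\beta\sqrt{\|w_j\|^2-y_j^2}+\sqrt{1-\beta^2}\,y_j\le\|w_j\|.$$
Since $1-\beta^2\ge1/H$, these imply $y_j\le\sqrt H\,\|u_j\|$.

Calls go to lower levels, so $\|u_j\|\le p_j:=\|\delta_r+\delta_c\|+\sum_{k<j}y_k$. Hence $p_{j+1}\le2\sqrt H\,p_j$. The root is never called, so $\|u\|\le p_d$. Finally, $\|w\|\le\beta\|w\|+\|u\|$ gives
$$\|w\|\le H(2\sqrt H)^{d-1}\|\delta_r+\delta_c\|.$$

*Going down.* Equation (2) also gives $v=\Pi\big(Pv+X(w+v)\big)+\delta_e$. Let $Y_j$ be the norm of $w+v$ restricted to levels $j$ and above, with $Y_{d+1}=0$. Returns go to higher levels, and $\delta_e$ is orthogonal to the features. Lemma 1 therefore gives
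$$\|v_j\|^2\le\beta^2(\|v_j\|^2+Y_{j+1}^2)+\|\delta_e\|^2,$$
so $\|v_j\|\le\sqrt H(Y_{j+1}+\|\delta_e\|)$.

Put $B=\|w\|+\sqrt H\|\delta_e\|$, so that $B\le\sqrt3\,H(2\sqrt H)^{d-1}\eta$. Then
$$Y_j\le Y_{j+1}+\|w\|+\|v_j\|\le2\sqrt H\,Y_{j+1}+B.$$
Summing the geometric series gives
$$Y_1\le2B(2\sqrt H)^{d-1}\le2\sqrt3\,H(4H)^{d-1}\eta\le(4H)^d\eta.\qquad∎$$

## 4 State Abstraction and Error Amplification

The exponential in Theorem 1 is necessary. The following theorem matches it up to a constant factor per level.

**Theorem 2.** *Let $d\ge1$, let $H\ge10$ be an integer, and let $\varepsilon>0$. There are deterministic examples of depth $d$, each with only one policy, that have the following properties.*

*(a) The features are an $\varepsilon$-safe state abstraction. All rewards and all true entries are at most $\varepsilon$ in absolute value. Yet $|\hat Q-Q|\ge\varepsilon(H/20)^d$ on at least three quarters of all visits.*

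*(b) The features are modular, and there are at most $6d(H+1)$ choice states, all equally frequent.*

*In both examples, $\|\hat Q-Q\|\ge(H/20)^d\,\eta>0$.*

```lisp
(defun f_j (n)
  (loop (choice A_j (pham-action 'step))
        (when (= n 0) (return))
        (decf n)
        (choice B_j (call-subpham f_{j-1} 0))))
```

*Figure 1: The subroutine $f_j$. In $f_1$, the choice $B_1$ takes a primitive step instead of making a call. An invocation is long if it starts with $n=H$, and short if it starts with $n=0$.*

*Proof.* By scaling, take $\varepsilon=1$. For (a), set $k=H$ and $s=1$. For (b), set $k=1$ and $s=H^{-1/2}$.

*The program.* The root alternates forever between two phases, marked by $\sigma=+1$ and $\sigma=-1$. In each phase it performs task $j$ exactly $k^{d-j}$ times, for $j=1,\dots,d$.

- For $j<d$, task $j$ calls $f_j(H)$ from a choice point $T_j$.
- Task $d$ is the body of $f_d(H)$, written inline. We count it as a long invocation.
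- Every task is followed by one primitive step at a choice point $Z$.

The environment is a clock that follows this schedule. It pays $-\beta\sigma$ at $A_1$ when $n>0$, pays $\sigma$ at $B_1$, and pays nothing elsewhere.

Rewards come in consecutive pairs whose discounted sum is zero. Hence $Q_e=0$ everywhere, and $Q_c=0$ except at $A_1$ with $n>0$, where it equals $\beta\sigma$. All true entries lie in $[-1,1]$.

*The features.* For $Q_c$ and $Q_e$ at $A_j$ and $B_j$, keep only the choice point and $\sigma$. Do the same for the reward at $B_1$. For all other entries, keep only the choice point. Use the indicators of these classes, except that the $Q_c$ and $Q_e$ features at $A_j$ take the value $s$ in short invocations. In case (a) this is a $1$-safe state abstraction.

For $j<d$, there are $q=H/k$ short invocations of $f_j$ per long one. In both cases $qs^2=1$.

*The fixed point.* By Theorem 1 the fixed point is unique, so it suffices to exhibit one. Take the following parameters:

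- $\sigma$ for the reward at $B_1$;
- $\sigma a_j$ and $\sigma\beta a_j$ for $Q_c$ at $A_j$ and $B_j$;
- $\sigma a'_j$ and $\sigma\beta a'_j$ for $Q_e$ at $A_j$ and $B_j$, where $a'_d=0$;
- zero for every class that ignores $\sigma$.

Shifting time by one phase reverses the sign of every TD error. The updates therefore cancel on each class that ignores $\sigma$. The updates at $B_j$ vanish, because its action lasts one step and leads to $A_j$.

The estimate of $Q_r$ at $B_j$ is $\sigma c_j$, where $c_1=1$ and $c_j=sa_{j-1}$ for $j>1$. A long invocation visits $A_j$ exactly $H+1$ times. The last visit has target zero, because it is followed by $Z$. The updates at $A_j$, summed per long invocation, therefore vanish exactly when

$$H\beta(c_j+\beta a_j)-(H+1)a_j-\mathbf 1_{j<d}\,qs^2a_j=0,$$

$$H\beta^2a'_j-(H+1)a'_j+qs\big(\beta(a_{j+1}+a'_{j+1})-sa'_j\big)=0\qquad(j<d).$$

The last term in each equation comes from the short invocations. Since $H(1-\beta^2)=1+\beta$, the solution is

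$$a_j=\frac{\beta Hc_j}{\Delta_j},\qquad a'_j=\frac{\beta(a_{j+1}+a'_{j+1})}{s\Delta_j},\qquad \Delta_j=2+\beta+\mathbf 1_{j<d}\le4. \tag{3}$$

All these numbers are nonnegative, and $a_1\ge\beta H/4$. Each step up gains a factor of at least $\beta Hs/4$, and each step down a factor of at least $\beta/(4s)$. Their product is $g=\beta^2H/16\ge H/20$. Consequently
$$\beta(a_1+a'_1)\ge4g^d.$$

*The error.* Let $\Lambda$ be the set of states in long invocations of $f_1$. On $\Lambda$, the error is $\sigma(a_1+a'_1)$ at $A_1$ and $\sigma\beta(a_1+a'_1)$ at $B_1$. Thus $|\hat Q-Q|\ge4g^d$ on $\Lambda$.

Now represent the reward at $B_1$ exactly and set every other parameter to zero. This errs by $\beta$ in two entries at fewer than half of the states of $\Lambda$, and nowhere else. Hence $\eta^2\le\mu(\Lambda)$, and $\|\hat Q-Q\|\ge4g^d\eta$. Also $\eta>0$, because the reward at $A_1$ is not representable.

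Task 1 has at most $2H+3$ visits, of which $2H+1$ are in $\Lambda$. Every other task has at most $3H+3$ visits. This gives the state count in (b). In (a) it gives

$$\mu(\Lambda)\ge\frac{2H+1}{2H+3+3(H+1)/(H-1)}\ge\frac{2H+1}{2H+7}>\frac34.\qquad∎$$

The two directions play different roles in (a). Going up, $Q_c$ builds an error of order $(H/4)^d$ at the root, in states that are rarely visited. Going down, $Q_e$ carries this error to the states where the agent spends most of its time.

The theorem does not contradict [2]. Their SSP-equivalence requires merged states to have equivalent transitions, and these classes do not. It shows that closeness of the three value components cannot replace that requirement.

The same mechanism amplifies noise. The *least-squares* form of the learner [4] chooses the parameters that make the sum of all observed updates zero.

**Corollary 1.** *In either example, replace the rewards by independent fair signs at $B_1$ and by zero elsewhere. Then $\eta=0$. After $T$ steps consisting of whole periods of the schedule, the least-squares estimate satisfies*
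$$\mathbb E\big[(\hat Q-Q)(\omega)^2\big]\ge(H/20)^{2d}/T\qquad\text{for every }\omega\in\Lambda.$$

*Proof.* Now $x^*=0$. Transitions are deterministic, so the empirical equations are the exact ones with $r$ replaced by the empirical mean rewards.

The reward parameter at $(B_1,\sigma)$ is $\bar u+\sigma\bar v$. Here $\bar u$ averages the rewards at $B_1$, and $\bar v$ averages those rewards multiplied by $\sigma$. These averages are uncorrelated, and $\mathbb E\bar v^2\ge1/T$.

By linearity, $\hat Q=\bar v\,Q^{(1)}+\bar u\,Q^{(2)}$ for deterministic $Q^{(1)}$ and $Q^{(2)}$, where $Q^{(1)}$ is the solution found in Theorem 2. On $\Lambda$ we have $|Q^{(1)}|\ge4g^d$. ∎

For comparison, consider a full table in example (b). It estimates each reward with variance at most $6d(H+1)/T$, so its mean squared error is $O(dH^3/T)$. An exact representation with fewer parameters can therefore make this learner exponentially slower.

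If parameters are shared between levels, the amplified error can feed back into itself.

**Theorem 3.** *For $\beta>5/6$, there is a deterministic program with two choice states and one shared feature for which $\eta=0$ and the learner diverges from every $\theta_0\ne0$.*

*Proof.* The root repeatedly makes a call at $B$. The callee takes one primitive step at $A$ and returns. All rewards are zero. Let $x_c(B)=\theta$ and $x_c(A)=\theta/2$, with all other entries zero. The targets for $Q_c$ are $\beta(\theta+\theta/2)$ at $B$ and $0$ at $A$. One cycle therefore contributes
$$\Big(\tfrac32\beta\theta-\theta\Big)-\tfrac14\theta=\Big(\tfrac32\beta-\tfrac54\Big)\theta.$$
The coefficient is positive and $\sum\alpha_k=\infty$, so $|\theta_k|\to\infty$. ∎

## 5 The Duration-Weighted Learning Algorithm

In Theorem 2, short invocations inherit estimates fitted to long ones. We correct this by giving less weight to an entry that summarizes a long future, and more to one on which many earlier estimates depend.

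The future is measured by the solution of

$$h=\mathbf 1+Mh, \tag{4}$$

where $\mathbf 1$ equals one on every entry. Thus $h_r=1$. The quantity $h_c(\omega)-1$ is the expected discounted number of visits left in the invocation after the current action. It includes nested visits and counts primitive visits twice. The vector $h$ depends on the control flow and the policy, but not on the rewards.

The past is measured by a trace. Let $t_n$ be the time of visit $n$. For a visit outside the root, define
$$F_n=\sum_k\beta^{\,t_n-t_k},$$
where $k\le n$ ranges over the visits since the current invocation began, including nested ones. Then $1\le F_n\le dH$.

With $K=2dH$, the *duration-weighted learner* multiplies the update at visit $n$ by

- $K/h(z)$ for a reward or completion entry $z$;
- $F_n/h(z)$ for an exit entry $z$.

The trace adapts the followon trace of emphatic TD [8]. That method handles targets that average estimates. Our targets add estimates, and the factor $1/h$ accounts for this. The argument below uses the classical Schur test for nonnegative matrices.

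Define measures on entries by
$$m_r=m_c=K\mu,\qquad m_e(\omega)=\mu(\omega)\,\mathbb E[F_n\mid\omega_n=\omega],\qquad \nu=\mu S,$$
with $m_e=0$ on the root. On every entry, $\nu\ge\mu$ and $0<m\le K\mu$.

**Lemma 2.** *We have $\nu+mM\le m$. Equation (4) has a unique solution, and it satisfies $h\ge1$ and $Sh\le(d+2)H$.*

*Proof.* From the definitions,
$$(\nu+mM)x=(\mu+K\mu P+m_eX)J(x_r+x_c)+\big(\mu+m_e(P+X)\big)x_e .$$

*Exit entries.* If visit $n$ opens an invocation, then $F_n=1$. Otherwise it continues an earlier visit $n'$ whose action lasted $N$ steps. Outside the root we then have
$$F_n=1+\beta^NF_{n'}+\mathbf 1[n'\text{ is a call}]\,\beta F_{n-1}.$$
Taking long-run averages and using the Markov property gives $m_e=\mu+m_e(P+X)$ outside the root. This is the required inequality on exit entries.

*Reward and completion entries.* By (1), $\mu=\mu P_0J$ and $\mu J\le d\mu=d\mu P_0J$. It therefore suffices to prove
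$$d\mu P_0+K\mu P+m_eX\le K\mu P_0.$$
Both sides are long-run averages over visits $n$ that continue an earlier visit $n'$. So it suffices that, at each such visit,
$$d+\mathbf 1[n'\text{ is a call}]\,\beta F_{n-1}\le K(1-\beta^N).$$
We have $d\le dH(1-\beta^N)$. If $n'$ is a call, the finished invocation had at most $d$ visits per time step, so
$$\beta F_{n-1}\le d(\beta+\dots+\beta^N)\le dH(1-\beta^N).$$
Adding the two bounds proves the inequality.

*The vector $h$.* It follows that $mM\le(1-1/K)m$. Since $M$ is nonnegative and $m$ is positive, $h=\sum_{l\ge0}M^l\mathbf 1$ converges, is the unique solution of (4), and is at least one.

Put $\psi=Sh$. At a primitive state, (4) gives
$$\psi\le3+(P+X)\psi\le3+\beta\max\psi.$$
At a call $\omega$, it gives
$$\psi(\omega)\le(Uh)(i(\omega))+2+(P\psi)(\omega).$$
Unroll $h_e=1+Ph_e+X\psi$ until the callee returns. This yields $h_e(i(\omega))\ge1+(P\psi)(\omega)$, and hence $\psi(\omega)\le\psi(i(\omega))+1$.

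A primitive state is reached after at most $d-1$ calls. Therefore $\max\psi\le d+2+\beta\max\psi$. ∎

**Theorem 4.** *Given $h$, the duration-weighted learner converges almost surely for any linearly independent features, including features shared across subroutines and components. Its limit satisfies*
$$\|\hat Q-Q\|\le3dH\,\eta.$$

*Proof.* Let $\rho=m/h$, and let $\|\cdot\|_\rho$ be the corresponding weighted Euclidean norm. The trace depends only on the past of the current non-root invocation. Thus the cycles remain i.i.d., and the mean update is that of Section 3 with $\rho$ in place of $\mu$.

By Cauchy–Schwarz and (4),
$$(Mx)^2\le(Mh)\,M(x^2/h)\le h\,M(x^2/h).$$
Sum against $\rho$ and apply Lemma 2:
$$\|Mx\|_\rho^2\le mM(x^2/h)\le\|x\|_\rho^2-\nu(x^2/h). \tag{5}$$
Hence $\langle x,(1-M)x\rangle_\rho>0$ for $x\ne0$, which proves convergence.

Equation (2) now holds with the $\rho$-orthogonal projection and its residual $\delta$. Orthogonality gives $\|\xi\|_\rho^2\le\|M\xi\|_\rho^2+\|\delta\|_\rho^2$. Combining this with (5) and $\rho\le K\mu$,
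$$\nu(\xi^2/h)\le\|\delta\|_\rho^2\le K\eta^2.$$
Cauchy–Schwarz also gives $(S\xi)^2\le(Sh)\,S(\xi^2/h)$. Therefore
$$\|\hat Q-Q\|^2\le(d+2)H\,\nu(\xi^2/h)\le2d(d+2)H^2\eta^2\le9d^2H^2\eta^2.\qquad∎$$

Theorem 4 requires the values of $h$. For state abstraction, it is enough to retain the variables that determine $h_c$, without knowing its values.

**Theorem 5.** *Suppose a state abstraction is $\varepsilon$-safe and $h_c$ is constant on each of its completion classes. Then the unweighted learner's limit satisfies*
$$\max_\omega|\hat Q(\omega)-Q(\omega)|\le2d(d+3)H\varepsilon.$$

*Proof.* Here $\Pi$ averages within classes, so $|\delta|\le2\varepsilon$. The reward and completion rows of $M$ do not involve exit entries. On those rows, $\Pi Mh=\Pi(h-\mathbf 1)=h-\mathbf 1$.

Let $\lambda$ be the maximum of $|\xi|/h$ over reward and completion entries. At an entry attaining it, (2) gives $\lambda h\le\lambda(h-1)+2\varepsilon$. Hence $\lambda\le2\varepsilon$, and Lemma 2 yields $|U\xi|\le2(d+2)H\varepsilon$.

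Let $V_j$ be the maximum of $|\xi_e|$ on level $j$. Let $Y_j$ be the maximum of $|\hat Q-Q|$ on levels $j$ and above, with $Y_{d+1}=0$. Equation (2) gives
$$V_j\le2\varepsilon+\beta\max(V_j,Y_{j+1}),$$
so $V_j\le2H\varepsilon+Y_{j+1}$. Therefore $Y_j\le Y_{j+1}+2(d+3)H\varepsilon$. Summing over the $d$ levels finishes the proof. ∎

In Figure 1, the loop counter determines $h_c$. It has little effect on any true value, but discarding it allows the error to grow exponentially.

## 6 Conclusions and Future Work

With modular features, the three-part learner has worst-case approximation factor $(\Theta(H))^d$, and nearly safe state abstractions attain it. Sharing parameters can destroy convergence. Weighting by expected durations restores convergence and reduces the factor to $O(dH)$. A state abstraction that preserves those durations has error $O(d^2H\varepsilon)$ under the original updates.

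The lower bounds concern this bootstrapping learner, and Monte Carlo regression of each component avoids them. A modest amount of Monte Carlo sampling does not. Suppose each value passed across a call or return is replaced by $\kappa$ times the estimate plus $1-\kappa$ times the discounted reward actually collected. In the examples of Theorem 2, this multiplies both cross-level gains in (3) by $\kappa$. The error then still grows exponentially in $d$ whenever $\kappa>4/(\beta\sqrt H)$.

We have not shown how to learn suitable weights from the same features that approximate the values. That problem remains open, as do the exact base of the exponential and the extension to changing policies.

## References

[1] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

[2] D. Andre and S. Russell. State abstraction for programmable reinforcement learning agents. Technical report, UC Berkeley, 2001. Revised version in *AAAI*, 2002.

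[3] V. Borkar and S. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38, 2000.

[4] S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

[5] T. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR*, 13, 2000.

[6] S. Ghiassian, B. Rafiee, and R. Sutton. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185, 2017. The counterexample there is credited to H. Yu.

[7] B. Marthi, S. Russell, and D. Andre. A compact, hierarchically optimal Q-function decomposition. *UAI*, 2006.

[8] R. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

[9] J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

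[10] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[11] R. Wang, D. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.
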